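# A Law of the Logarithm for the Momentum LMS Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*— This correspondence studies how far the momentum LMS estimates stray, with probability one, from their averaged trajectory. The gradient noise is assumed to have $p>2$ moments and to be a function of an i.i.d. sequence with sufficiently fast polynomial decay of memory. We prove upper and lower bounds with the same leading constant. They hold over polynomially long horizons, simultaneously for all small step sizes $\mu$ and all momentum factors $\alpha$ in an explicit region. For nondegenerate noise and a range $|\alpha|\le\alpha^*(\mu)$ that widens as $\mu$ decreases, uniform almost sure tracking holds if and only if $\mu\log(1/\mu)/(1-\alpha^*(\mu))\to0$. The tracking horizon we obtain cannot be lengthened under these assumptions.**

## I. Introduction

A common way to modify the least mean squares (LMS) algorithm [1] is to add a fraction of the previous update to the current one [2], [3]. The result is the momentum LMS (MLMS) recursion

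$$W_{k+1}=W_k+\mu(D_k-W_k^TX_k)X_k+\alpha(W_k-W_{k-1})\tag{1}$$

with input $X_k\in\mathbb R^d$, desired response $D_k\in\mathbb R$, step size $\mu>0$, and momentum factor $\alpha\in(-1,1)$.

Sharma, Sethares, and Bucklew [4] analyzed (1) for stationary ergodic data. They showed that with probability one (w.p. 1), for fixed $T$ and fixed $\alpha^*<1$,

$$\lim_{\mu\to0}\ \sup_{|\alpha|\le\alpha^*}\ \max_{k\le T/\mu}|W_k-\mathcal W_\alpha(k\mu)|=0\tag{2}$$

where $\mathcal W_\alpha$ solves an ordinary differential equation (ODE). This does not say how large the error is, how long it stays small, or how close $\alpha$ may come to $\pm1$.

Later analyses of constant step size momentum mostly concern moments or distributions. Equivalence with the algorithm without momentum at step size $\mu/(1-\alpha)$ is studied in [5]–[7]. Moment stability of normalized MLMS with nonstationary inputs is proved in [8] for $\alpha=O(\mu)$. For independent samples, [9] gives contraction and Gaussian limits at fixed $\alpha$, and [10] studies mean square stability.

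Without momentum, [11] proves stationary Gaussian limits for dependent data, and [12] gives Gaussian approximations of whole trajectories, in probability. The closest almost sure results known to us are the laws of the iterated logarithm of Joslin and Heunis [13] and Kifer [14]. These treat first-order recursions over $T/\mu$ iterations.

This correspondence addresses all three questions, at the price of an added moment and dependence assumption (H4 below). We find the exact almost sure size of the error in (2) over $\mu^{-b}$ iterations, for $1<b\le p/2$. We show that the error tends to zero over $T\mu^{-p}$ iterations. With the ODE replaced by the averaged form of (1), we also find the exact rate at which $\alpha^*$ may increase to one. That rate contains a logarithm, because filters with different step sizes respond to different frequencies of the same data.

The bounds combine features of the laws for moving sums [15], [16] and for the maximum of the periodogram [17], [18]. The proofs borrow truncation and $m$-dependent approximation from that literature, and the use of exponential moments for lower bounds from Salem and Zygmund [19]. The main additional task is to control the random matrices $X_kX_k^T$ in (1), uniformly in $(\mu,\alpha)$.

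Section II states the results. Section III shows what limits the horizon, and Section IV treats linear prediction. The proofs are in the Appendix.

## II. Momentum LMS over Long Horizons

The first three assumptions are those behind (2), except that the means need not vanish.

H1) $\{(X_k,D_k)\}$ is stationary and ergodic with finite second moments.

H2) $R=E[X_0X_0^T]$ is positive definite. Its eigenvalues are $\lambda_i$, and the largest is $\lambda$.

H3) $W_{-1}=W_0=0$.

Let $P=E[X_0D_0]$ and $W^*=R^{-1}P$. The gradient noise is the zero mean vector $\xi_k=(Z_k,A_k)$, where

$$Z_k=(D_k-X_k^TW^*)X_k,\qquad A_k=X_kX_k^T-R.$$

H4) $\xi_k=F(\eta_k,\eta_{k-1},\ldots)$ for an i.i.d. sequence $\{\eta_k\}_{k\in\mathbb Z}$. For some $p>2$ and $r>3p/(p-2)$, $E|\xi_0|^p$ is finite, and $\xi_k^{(q)}=E[\xi_k\mid\eta_k,\ldots,\eta_{k-q+1}]$ satisfies

$$\big(E|\xi_0-\xi_0^{(q)}|^p\big)^{1/p}=O(q^{-r}).$$

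For instance, H4 holds when $(X_k,D_k)$ is the output of a stable rational filter driven by i.i.d. vectors with $2p$ moments. Tapped delay lines and unbounded signals are allowed. Under H4, $E[Z_0Z_l^T]=O(|l|^{-r})$. Hence $\{Z_k\}$ has a continuous spectrum, whose value at frequency zero is $R_L=\sum_{l\in\mathbb Z}E[Z_0Z_l^T]$.

For $\alpha$ near one, the estimates can oscillate, which the ODE of [4] does not do. We therefore compare (1) with the averaged recursion

$$\overline W_{k+1}=\overline W_k+\mu(P-R\overline W_k)+\alpha(\overline W_k-\overline W_{k-1}),\qquad \overline W_{-1}=\overline W_0=0\tag{3}$$

and write $\Delta_k=\Delta_k^{\mu,\alpha}=W_k-\overline W_k$. Put

$$\gamma=1-\alpha,\qquad \beta=1/\gamma,\qquad \nu=2(1+\alpha)-\mu\lambda .$$

We call the gain $\theta=(\mu,\alpha)$ *stable* if $\nu>0$, which is the stability condition for (3). For a stable gain, define

$$v=\frac{\mu(1+\alpha)}{\gamma\nu},\quad h=\min\Big\{\frac\mu\gamma,\sqrt\mu\Big\},\quad \tau=\max\Big\{\frac\gamma\mu,\frac1\gamma,\frac1\nu\Big\},\quad Q=\max\Big\{1,\frac{\sqrt\mu}{\gamma}\Big\}.$$

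The impulse response of (3) is given by $G_0=0$, $G_1=\mu I$, and

$$G_{j+1}=((1+\alpha)I-\mu R)G_j-\alpha G_{j-1}.$$

Up to constants, $v$, $h$, and $\tau$ are its energy, height, and duration, and $Q$ is its quality factor. Finally, let

$$V=\operatorname{Cov}\Big(\sum_{j\ge1}G_jZ_{-j}\Big),\qquad s^2=\lambda_{\max}(V).$$

For small $\mu$, $s^2$ is at most a constant times $v$.

**Theorem 1:** Assume H1–H4. There are constants $c,C>0$, and for each $\epsilon>0$ there is a nonrandom $\delta>0$, with the following property. W.p. 1, for every $T>0$ there is a $\mu_0>0$ such that a)–c) hold simultaneously for all stable gains and all integers $N$ with

$$\mu\le\mu_0,\qquad v\log(1/\mu)\le\delta,\qquad 1\le N\le Th^{-p}.$$

Write $\mathcal E=\epsilon\big(\sqrt{v\log(1/\mu)}+hN^{1/p}\big)$.

a) We have
$$|\Delta_N|\le\big(s+C\sqrt v\,e^{-cN/\tau}\big)\sqrt{2\log\big(Q(1+N/\tau)\big)}+\mathcal E .$$

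b) If $N\ge\delta^{-1}\tau\log(1/\mu)$, then
$$\max_{k\le N}|\Delta_k|\ge s\sqrt{2\log(N/\tau)}-\mathcal E .$$

c) If $N\ge\delta^{-1}\tau\log(1/\mu)$, then
$$\sup_{\mu/2\le\mu'\le\mu}\ \max_{k\le N}|\Delta_k^{\mu',\alpha}|\ge s\sqrt{2\log(QN/\tau)}-\mathcal E .$$

The factor $N/\tau$ counts nearly independent time windows, and $Q$ counts nearly independent frequency bands. Parts b) and c) show that both belong in a). The term $hN^{1/p}$ accounts for isolated large samples.

The first consequence enlarges both the horizon and the momentum range in (2). Note that $h^{-p}\ge\mu^{-p/2}$ always, and that $h=\beta\mu$ for fixed $\alpha$ and small $\mu$.

**Corollary 1:** Assume H1–H4, and let $T>0$.

a) Let $\mathcal A(\mu)$ be sets of momentum factors that give stable gains, with $\sup_{\alpha\in\mathcal A(\mu)}v\log(1/\mu)\to0$. Then w.p. 1
$$\lim_{\mu\to0}\ \sup_{\alpha\in\mathcal A(\mu)}\ \max_{k\le Th^{-p}}|\Delta_k|=0.\tag{4}$$
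In particular, (4) holds for $\mathcal A(\mu)=[-\alpha^*(\mu),\alpha^*(\mu)]$ if
$$\frac{\mu\log(1/\mu)}{1-\alpha^*(\mu)}\to0.\tag{5}$$

b) Suppose that $R_L\ne0$, that $\alpha^*(\mu)\in[0,1)$ is a nonincreasing function of $\mu$, and that (5) fails. Then w.p. 1
$$\limsup_{\mu\to0}\ \sup_{0\le\alpha\le\alpha^*(\mu)}\ \max_{k\le T/\mu}|\Delta_k|>0 .$$

Thus a vanishing effective step size $\mu/(1-\alpha)$ does not ensure uniform almost sure tracking, even over the horizon of (2). For negative $\alpha$, the condition in a) only requires $\nu$ to be large compared with $\mu^2\log(1/\mu)$.

The second consequence gives the size of the error. The ODE solution and the covariance matrix of [4] are

$$\mathcal W_\alpha(t)=(I-e^{-\beta Rt})W^*,\qquad \Sigma=\int_0^\infty e^{-Rt}R_Le^{-Rt}\,dt .$$

**Corollary 2:** Assume H1–H4. Fix $\alpha^*<1$ and $1\le b\le p/2$. Then w.p. 1, uniformly in $|\alpha|\le\alpha^*$,

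$$\lim_{\mu\to0}\ \frac{\max_{k\le\mu^{-b}}|W_k-\mathcal W_\alpha(k\mu)|}{\sqrt{\mu\log(1/\mu)}}=\sqrt{\frac{2(b-1)\lambda_{\max}(\Sigma)}{1-\alpha}}.\tag{6}$$

Moreover, (2) remains true with $T/\mu$ replaced by $T\mu^{-p}$.

At $b=1$ the limit in (6) is zero. We do not resolve the finer iterated logarithm scale studied in [13], [14].

## III. Limits on the Horizon

In both examples below, $d=1$, the $X_k$ are i.i.d. symmetric signs, and $D_k=X_kU_k$, where $\{U_k\}$ has mean zero and is independent of $\{X_k\}$. Then $R=1$, $W^*=0$, and $\Delta_k=\sum_{0\le j<k}G_{k-j}U_j$.

*Example 1 (H1–H3 alone allow no longer horizon):* Let $\alpha=0$, and let $N(\mu)$ satisfy $\mu N(\mu)\to\infty$. For $i\ge1$, choose increasing powers of two $l_i\ge4$ so large that $\mu_i=3/l_i$ and $M_i=2^{i+1}l_i$ satisfy $N(\mu_i)\ge2M_i$.

Let $\chi$ be a uniformly distributed 2-adic integer. Set $I_k=1$ if $(\chi+k)\bmod M_i<l_i$ for some $i$, and $I_k=0$ otherwise. This sequence is stationary and ergodic, and $EI_0\le1/2$. With $U_k=I_k-EI_0$, the data are bounded and satisfy H1–H3.

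The interval $[0,2M_i)$ always contains $l_i$ consecutive indices with $U_k\ge1/2$. Since $|\Delta_k|\le1$, at the end of this run $\Delta_k^{\mu_i,0}\ge\frac12-\frac32e^{-3}>\frac14$. So tracking over $N(\mu)$ iterations fails for every realization.

*Example 2 (the horizons under H4 are sharp):* Take stable gains with $\mu_i\to0$, horizons with $N_i/\tau_i\to\infty$, and positive levels $x_i=o(h_iN_i^{1/p})$. By Lemma 1 and (8) in the Appendix, some $j\le C\tau_i$ has $|G_j|\ge ch_i$. Put $y_i=x_i/(ch_i)$, and pass to a subsequence with $\sum_i(1+y_i^p)/N_i\le1$.

Let the $U_k$ be i.i.d. and symmetric, with $|U_k|$ placing mass $1/N_i$ at $y_i$ for each $i$ and the remaining mass at zero. Then H1–H4 hold. The vector $(\Delta_k)_{k\le N_i}$ is a sum of independent symmetric vectors, one for each $U_j$. For large $i$, with probability at least $1-e^{-1/2}$, one of them has maximum norm at least $x_i$. Lévy's inequality [21, Prop. 2.3] says that the sum reaches this level with at least half that probability. Therefore

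$$\Pr\Big(\max_{k\le N_i}|\Delta_k|\ge x_i\Big)\ge1/6 .$$

Taking $x_i=1$ shows that $T$ in (4) cannot be replaced by any prescribed function tending to infinity. Taking $\alpha=0$ and $x_i=\sqrt{\mu_i}\log(1/\mu_i)$ shows that (6) can fail for every $b>p/2$.

## IV. Application to Linear Prediction

Consider the prediction problem of [4]. Let $X_{k+1}=\varrho X_k+\eta_k$ be stationary and let $D_k=X_{k+1}$. Here $|\varrho|<1$, and the $\eta_k$ are i.i.d. with mean zero, variance $\sigma^2>0$, and $2p$ moments for some $p>2$.

H4 holds with geometric decay. The variables $Z_k=\eta_kX_k$ are uncorrelated with variance $\sigma^2R$, so $s^2=\sigma^2v$ and $\Sigma=\sigma^2/2$. For fixed $\alpha$ and $1<b\le p/2$, (6) gives, w.p. 1,

$$\max_{k\le\mu^{-b}}\big|W_k-\varrho(1-e^{-\beta R\mu k})\big|\sim\sigma\sqrt{(b-1)\beta\mu\log(1/\mu)} .$$

Now let $\alpha$ approach one. With $1-\alpha^*(\mu)=\mu\log^2(1/\mu)$, the estimates follow (3) uniformly w.p. 1. With $1-\alpha^*(\mu)=\mu\log(1/\mu)$, they w.p. 1 do not, although the variance $\sigma^2v$ still tends to zero.

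## V. Conclusions

Under H4, the almost sure tracking error of MLMS obeys a law of the logarithm, with the count $QN/\tau$ inside the logarithm. For nondegenerate noise and monotone ranges, this gives the exact condition (5) on the momentum factor. Tracking lasts for $Th^{-p}$ iterations, which is the longest horizon that H4 guarantees. We do not claim that the memory exponent in H4 is the smallest possible.

## Appendix

Throughout, $\mu\le\min\{1/3,1/(4\lambda)\}$. The positive constants $c,C$ depend only on the law of the data and on $p,r$, and $\asymp$ means equality up to such constants. The exponent $\kappa>0$ and the constants in $O(\cdot)$ may also depend on the fixed parameters $\epsilon,\rho$ introduced later. All of these may change from line to line. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are sequence norms, and $(G*U)_k=\sum_{0\le j<k}G_{k-j}U_j$.

### A. The Averaged Recursion

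The error $e_k=W_k-W^*$ satisfies

$$e_{k+1}=(1+\alpha)e_k-\alpha e_{k-1}+\mu\big(Z_k-(R+A_k)e_k\big),\qquad e_{-1}=e_0=-W^*\tag{7}$$

and $\bar e_k=\overline W_k-W^*$ satisfies (7) with $\xi=0$. We have $v\asymp\mu/\gamma$ for $\alpha\ge0$, and $v\asymp\mu+\mu^2/\nu$ for $\alpha<0$. In both cases

$$v\asymp h^2\tau,\qquad \mu/2\le h\le\sqrt\mu,\qquad h\tau\ge1.\tag{8}$$

**Lemma 1:** There is a $c_0>0$ such that every stable gain has the following properties.

i) $\|G_j\|\le Che^{-c_0j/\tau}$, $\ |\bar e_j|\le Ce^{-c_0j/\tau}$, and $\|G\|_2^2\asymp v$.

ii) Let $x\le c$. Suppose a second stable gain satisfies $|\log(\mu'/\mu)|\le x/Q$, $|\log(\nu'/\nu)|\le x/Q$, and $|\log(\gamma'/\gamma)|\le x$. Then $\|G'-G\|_2\le Cx\sqrt v$ and $\|\bar e'-\bar e\|_2\le Cx\sqrt\tau$.

*Proof:* Work along an eigenvector of $R$. Put $y=\mu\lambda_i$ and $\nu_i=\nu+\mu(\lambda-\lambda_i)$. The roots of $z^2-(1+\alpha-y)z+\alpha$ satisfy

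$$z_1z_2=\alpha,\qquad(1-z_1)(1-z_2)=y,\qquad(1+z_1)(1+z_2)=\nu_i .$$

Label them so that $|1-z_1|\le\sqrt y$. The corresponding components of $G_j$ and $\bar e_j$ are

$$g_j=\mu\sum_{l=0}^{j-1}z_1^{j-1-l}z_2^l,\qquad \bar e_j=\bar e_0\big(z_1^j+z_2(1-z_1)g_j/\mu\big).\tag{9}$$

There are three cases.

- If $\alpha<0$, then $3/4\le z_1\le1-y/2$ and $-1+\nu/2\le z_2<0$. Hence $|g_j|\le3\mu\max(z_1,|z_2|)^j$.
- If $\alpha\ge0$ and the roots are real, then $\gamma\ge\sqrt y$, so $h\asymp\mu/\gamma$. Also $0\le z_2\le z_1\le1-y/(2\gamma)$ and $1-z_2\ge\gamma/2$. Hence $|g_j|\le\mu z_1^{(j-1)/2}/(1-\sqrt{z_2})\le4(\mu/\gamma)z_1^{(j-1)/2}$.
- If the roots are not real, then $\gamma<2\sqrt y$, so $h\asymp\sqrt\mu$. Their modulus is $\sqrt\alpha\le e^{-\gamma/2}$. When $\gamma\ge\sqrt y/2$, use $|g_j|\le\mu j\alpha^{(j-1)/2}\le C(\mu/\gamma)e^{-\gamma j/4}$. Otherwise $|z_1-z_2|^2=4y-(\gamma+y)^2\ge3y$, and $|g_j|\le C\sqrt\mu\,\alpha^{j/2}$.

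This proves the bound on $G_j$, and (9) gives the bound on $\bar e_j$. The variance formula for a second-order autoregression gives

$$\sum_jg_j^2=\frac{\mu(1+\alpha)}{\lambda_i\gamma\nu_i}\tag{10}$$

which completes i).

The Fourier transforms of $g$ and $\bar e$ are $\mu/\mathcal D(\omega)$ and $\bar e_0(e^{\mathrm i\omega}-\alpha)/\mathcal D(\omega)$, where

$$\mathcal D(\omega)=y\cos^2(\omega/2)-\nu_i\sin^2(\omega/2)+\mathrm i\gamma\sin\omega .\tag{11}$$

Observe that

$$\big(y\cos^2(\omega/2)+\nu_i\sin^2(\omega/2)\big)^2=(\operatorname{Re}\mathcal D)^2+y\nu_i\sin^2\omega\le CQ^2|\mathcal D|^2 .$$

In ii), the relative changes of $y$ and $\nu_i$ are at most $Cx/Q$, so $|\mathcal D'-\mathcal D|\le Cx|\mathcal D|$. Since $1-\alpha=\gamma$ and $1+\alpha=(\nu+\mu\lambda)/2$, we also have $|\alpha'-\alpha|\le Cx(1-|\alpha|)\le Cx|e^{\mathrm i\omega}-\alpha|$. Parseval's identity and i) now give ii). ∎

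### B. Truncation of the Data

Let $n$ run through the large powers of two, and put $L=\log n$. Let $\Theta_n$ be the set of stable gains with $n\le\tau<2n$ and $vL\le\delta_0$, where $\delta_0\le1$ is fixed in Lemma 4. By (8), on $\Theta_n$,

$$h\asymp\sqrt{v/n},\qquad (2n)^{-2}\le\mu\le Cn^{-1/2},\qquad \gamma,\nu\ge\frac1{2n},\qquad Q\le2n,\qquad\log(1/\mu)\asymp L .$$

For small $\delta$, each gain in Theorem 1 lies in some $\Theta_n$, and $n\to\infty$ as $\mu\to0$. Since $Th^{-p}\le n^{p+1}$ for large $n$, all times below are at most $n^{p+1}$.

Fix a *grid* of $O(n^{2p+16})$ points of $\Theta_n$ that comes within $n^{-p-8}$ of every point of $\Theta_n$. Call an event *negligible* if its probability is $O(n^{-4p-20})$. We discard $O(n^{4p+19})$ such events for each $n$. By the Borel–Cantelli lemma, w.p. 1 none of them occurs for large $n$.

Choose $r'\in(3p/(p-2),r)$ and $a>1/p$ with $\kappa_0=\frac12-a-\frac3{2r'}>0$. Let $m$ be the least power of two with $m^{r'}\ge n$. Then

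$$m^{3/2}n^{a-1/2}\le Cn^{-\kappa_0}.\tag{12}$$

Let $\psi$ be the projection onto the ball of radius $n^a$ about zero. From now on, $q$ denotes a power of two. Define

$$\tilde\xi_j^{(q)}=\psi(\xi_j^{(q)})-E\psi(\xi_j^{(q)}),\qquad\tilde\xi_j=(\tilde Z_j,\tilde A_j)=\tilde\xi_j^{(m)}$$

and set $\xi^{(1/2)}=\tilde\xi^{(1/2)}=0$. The increments $\xi_j^{(q)}-\xi_j^{(q/2)}$ and $\tilde\xi_j^{(q)}-\tilde\xi_j^{(q/2)}$ are centered functions of $\eta_{j-q+1},\ldots,\eta_j$. Their $L^2$ norms are at most $Cq^{-r}$, by H4 and because $\psi$ is 1-Lipschitz.

**Lemma 2:** W.p. 1, there are $\epsilon_n\to0$ such that, for large $n$, all $k\le n^{p+1}$, and all intervals $I\subset[0,k)$ of at most $n$ integers,

$$\sum_{j\in I}|\xi_j-\tilde\xi_j|\le\epsilon_n(k^{1/p}+\sqrt n).$$

*Proof:* The stationary sequence $\zeta_j=|\xi_j|+\sum_{q\ge1}q^{r'}|\xi_j-\xi_j^{(q)}|$ has a finite $p$th moment. Hence $\zeta_k^*=\max_{0\le j<k}\zeta_j$ is $o(k^{1/p})$ w.p. 1.

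Let $q\le m$, and suppose an interval of $n$ integers contains more than $Kq$ indices with $|\xi_j^{(q)}|>n^a$. Then $K$ of these are congruent modulo $q$, and variables with congruent indices are independent. So this event has probability at most $(Cn^{1-ap})^K$, which is negligible for a large constant $K$.

Outside these events, for each $q\le m$, all but $Kq$ indices in $I$ satisfy $(|\xi_j|-n^a)_+\le q^{-r'}\zeta_k^*$. Summing the terms in decreasing order gives

$$\sum_{j\in I}(|\xi_j|-n^a)_+\le\zeta_k^*\Big(K+K\sum_qq^{1-r'}+nm^{-r'}\Big)\le C\zeta_k^* .$$

Also,

$$|\xi_j-\tilde\xi_j|\le(|\xi_j|-n^a)_++|\xi_j-\xi_j^{(m)}|+|E\psi(\xi_j^{(m)})| .$$

The last two terms are at most $\zeta_k^*/n$ and $Cn^{a-ap}\le Cn^{a-1}$. The whole sum is therefore at most $C(\zeta_k^*+n^a)$, and $a<1/2$. ∎

For a finitely supported sequence $w$ of nonrandom vectors, put $S(w)=\sum_jw_j^T\tilde\xi_j$.

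**Lemma 3:** i) The standard deviations of $\sum_jw_j^T\xi_j$ and $\sum_jw_j^T(\xi_j-\tilde\xi_j)$ are at most $C\|w\|_2$ and $Cn^{-\kappa}\|w\|_2$, respectively.

ii) If $\|w\|_2=O(1)$ and $\|w\|_\infty=O(n^{-1/2})$, then uniformly in $|t|\le L$,

$$\log Ee^{tS(w)}=\tfrac12t^2\operatorname{Var}S(w)+O(n^{-\kappa}).\tag{13}$$

Consequently, for large $n$, any $\sigma>0$ with $\sigma^2\ge\operatorname{Var}S(w)$, and $0\le t\le\sigma L$,

$$\Pr(|S(w)|>\sigma t)\le4e^{-t^2/2}.\tag{14}$$

*Proof:* If $\{U_j\}$ is centered and stationary, and terms at distance $q$ or more are independent, then $\operatorname{Var}\sum_jw_j^TU_j\le2q\|w\|_2^2E|U_0|^2$. Apply this to the increments above and sum the standard deviations over $q$. This gives the first bound in i).

For the second bound, $\xi_0^{(q)}-\tilde\xi_0^{(q)}$ has $L^2$ norm at most $Cn^{-a(p-2)/2}$. The same argument then gives the factor

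$$C\sum_{q\le m}\sqrt q\,\min\{q^{-r},n^{-a(p-2)/2}\}+C\sum_{q>m}q^{1/2-r}\le Cn^{-\kappa}.$$

For ii), cut the integers into consecutive blocks of length $m$. Put $\ell=\lceil n^{\kappa_0/3}\rceil$ and $x=\ell^{-1/2}$. Some residue class of blocks modulo $\ell$ carries at most $1/\ell$ of $\|w\|_2^2$. Let $S_2$ be its contribution, and let $S_1=S(w)-S_2$. By i), $\operatorname{Var}S_2=O(x^2)$ and $\operatorname{Var}S_1=\operatorname{Var}S(w)+O(x)$.

Each $S_i$ is a sum of independent centered terms, of size $O(\ell n^{-\kappa_0})$ by (12). Taylor expansion gives, for $|t|\le L/x$,

$$\Lambda_i(t):=\log Ee^{tS_i}=\tfrac12t^2\operatorname{Var}S_i\,\big(1+O(Ln^{-\kappa_0/2})\big).$$

Let $\Lambda(t)$ be the left side of (13). Hölder's inequality gives

$$\Lambda(t)\le(1-x)\Lambda_1\Big(\frac t{1-x}\Big)+x\Lambda_2\Big(\frac tx\Big),\qquad \Lambda_1((1-x)t)\le(1-x)\Lambda(t)+x\Lambda_2\Big(-\frac{(1-x)t}x\Big).$$

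These imply (13), and Chernoff's bound gives (14). ∎

### C. Linearization

Define $Y=G*(\tilde Z-\tilde A\bar e)$. For a unit vector $u$, we have $u^TY_k=S(w)$ with the weights

$$w_j(\theta,k,u)=\big(G_{k-j}u,\,-G_{k-j}u\,\bar e_j^T\big),\qquad0\le j<k.\tag{15}$$

By Lemma 1, $w/\sqrt v$ meets the conditions of Lemma 3 ii). Moreover, $w$ is within $C\sqrt v\,e^{-ck/\tau}$ in $\ell^2$ of the stationary weights $(G_{k-j}u,0)$, $-\infty<j<k$. Hence $s\le C\sqrt v$ and

$$(\operatorname{Var}u^TY_k)^{1/2}\le s+C\sqrt v\,(e^{-ck/\tau}+n^{-\kappa}).\tag{16}$$

Suppose two gains in $\Theta_n$ are within $n^{-p-8}$ of each other. Then their values of $v,h,\tau,Q$ agree up to factors $1+O(1/n)$, and Lemma 1 ii) applies with $x=Cn^{-p-5}$. Since $\sqrt v\ge c/n$ and $|\tilde\xi_j|\le2n^a$, the Cauchy–Schwarz inequality and Lemma 3 i) give

$$|Y_k-Y_k'|+|\bar e_k-\bar e_k'|+|s-s'|\le C\sqrt v/n .\tag{17}$$

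Put $\pi_k=e^{-c_0k/(2\tau)}$, and let $C_1\ge1$ be a sufficiently large constant.

**Lemma 4:** Let $\theta\in\Theta_n$, and let the sequence $x$ solve $x=y-G*(\tilde Ax)$ in one of these two cases:

A) $y_k=Y_k$ and $\phi_k=C_1\sqrt{vL}$;

B) $y_k=G_ku$ for a unit vector $u$, and $\phi_k=C_1h\pi_k$.

If $\delta_0$ is small enough, then outside $O(n^{p+2})$ negligible events,

$$|y_k|\le\phi_k\quad\text{and}\quad|x_k-y_k|\le C\sqrt{vL}\,\phi_k\le\phi_k\qquad\text{for all }k\le n^{p+1}.$$

*Proof:* The bound on $y_k$ follows from (14) in case A and from Lemma 1 in case B.

Write $x=f+G*U$. In case A, take $f=0$ and $U_j=\tilde Z_j-\tilde A_j(\bar e_j+x_j)$. In case B, take $f=y$ and $U_j=-\tilde A_jx_j$. In both cases, $f$ is nonrandom, $U_j$ is measurable with respect to $\mathcal F_j=\sigma(\eta_i:i\le j)$, and

$$|x_j|\le2\phi_j\quad\text{implies}\quad|U_j|\le Cv^{-1/2}\phi_j|\tilde\xi_j|.\tag{18}$$

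Also, $\|G_{k-j}\|\phi_j\le Ch\pi_{k-j}\phi_k$.

Decompose $\tilde A_j=\sum_{q\le m}B_j^{(q)}$, where $B_j^{(q)}$ is the matrix part of $\tilde\xi_j^{(q)}-\tilde\xi_j^{(q/2)}$. Define

$$x_j^{(q)}=f_j+\sum_{0\le i\le j-q}G_{j-i}U_i,\qquad\check x_j^{(q)}=x_j^{(q)}\,1\{|x_j^{(q)}|\le3\phi_j\}.$$

These are $\mathcal F_{j-q}$-measurable, while $B_j^{(q)}$ is centered and independent of $\mathcal F_{j-q}$.

We use Freedman's inequality [20]. If a real martingale starts at zero, has increments bounded by $b_0$, and has total conditional variance at most $\sigma^2$, then its final value exceeds $z$ in modulus with probability at most $2\exp(-z^2/(2\sigma^2+2b_0z))$.

Fix $k$, $q$, and a residue class of $j$ modulo $q$. The terms $G_{k-j}B_j^{(q)}\check x_j^{(q)}$ are martingale differences. They are bounded by $Chn^a\phi_k$, and their total conditional variance is at most $Cq^{-2r}v\phi_k^2$. Outside a negligible event, their sum is thus at most $C\phi_k(q^{-r}\sqrt{vL}+hn^aL)$ in norm. Summing over the classes and over $q$, and using (12), we get

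$$\Big|\sum_{q\le m}\sum_{0\le j<k}G_{k-j}B_j^{(q)}\check x_j^{(q)}\Big|\le C\sqrt{vL}\,\phi_k .\tag{19}$$

By the same inequality, a sum of independent terms in $[0,b_0]$ with total mean $M$ is at most $C(M+b_0L)$ outside a negligible event. Applied in each residue class, this gives

$$\sum_{0\le j<k}\pi_{k-j}|B_j^{(q)}|^2\le C(nq^{-2r}+qn^{2a}L),\qquad\sum_{0\le j<k}\pi_{k-j}|\tilde\xi_j|^2\le Cn .\tag{20}$$

Now argue by induction, and assume $|x_j|\le2\phi_j$ for all $j<k$. By (18) and (12),

$$|x_j-x_j^{(q)}|\le Chv^{-1/2}\phi_j\sum_{j-q<i<j,\ i\ge0}|\tilde\xi_i|\le\phi_j .$$

Hence $\check x_j^{(q)}=x_j^{(q)}$ for $j<k$. The Cauchy–Schwarz inequality, (20), and (12) give

$$\sum_{q\le m}\sum_{0\le j<k}\big|G_{k-j}B_j^{(q)}(x_j-x_j^{(q)})\big|\le C\phi_k\frac{h^2\sqrt n}{\sqrt v}\sum_{q\le m}q\,(nq^{-2r}+qn^{2a}L)^{1/2}\le C\sqrt v\,\phi_k .$$

With (19), this yields $|x_k-y_k|\le C\sqrt{vL}\,\phi_k$, where $C$ does not depend on $\delta_0$. Choose $\delta_0$ with $C\sqrt{\delta_0}\le1$. Then $|x_k|\le2\phi_k$, which closes the induction. ∎

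**Lemma 5:** W.p. 1, for every $T$ there are $\epsilon_n'\to0$ such that, for large $n$, all $\theta\in\Theta_n$, and all $k\le Th^{-p}$,

$$|\Delta_k-Y_k|\le CvL+\epsilon_n'(hk^{1/p}+\sqrt v).$$

*Proof:* Let $\theta^\circ$ be a grid point within $n^{-p-8}$ of $\theta$, and let $\tilde e$ solve (7) with gain $\theta^\circ$ and data $\tilde\xi$. Case A of Lemma 4 applies to $x=\tilde e-\bar e^\circ$. It shows that $|\tilde e_k|\le C$ and $|\tilde e_k-\bar e_k^\circ-Y_k^\circ|\le CvL$.

The true error $e$ solves the same recursion as $\tilde e$ with an added input $\mu^\circ b_k$, where

$$\mu^\circ b_k=(\alpha-\alpha^\circ)(e_k-e_{k-1})+(\mu-\mu^\circ)\big(\tilde Z_k-(R+\tilde A_k)e_k\big)+\mu\big(Z_k-\tilde Z_k-(A_k-\tilde A_k)e_k\big).$$

Thus $|b_k|\le C(|\xi_k-\tilde\xi_k|+n^{-1})(1+|e_k|+|e_{k-1}|)$. By superposition, $e_k-\tilde e_k=\sum_{0\le j<k}H(k,j)b_j$, where

$$H(k,j)=G^\circ_{k-j}-\sum_{j<i<k}G^\circ_{k-i}\tilde A_iH(i,j).$$

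By stationarity, case B applies at every grid point, starting time $j$, and coordinate vector $u$. It gives $\|H(k,j)\|\le Ch\pi_{k-j}$. Lemma 2, applied on consecutive intervals of length $n$, then gives

$$|e_k-\tilde e_k|\le C(\epsilon_n+n^{-1/2})(hk^{1/p}+\sqrt v)\Big(1+\max_{j<k}|e_j|\Big).$$

Since $hk^{1/p}\le T^{1/p}$, induction shows that $|e_k-\tilde e_k|\le1$ for large $n$. The last factor is therefore bounded, and (17) completes the proof. ∎

### D. Proof of Theorem 1 a)

Fix small $\epsilon,\rho>0$. In this subsection and the next, it is enough to prove the bounds for $Y$ with $\mathcal E$ replaced by $C(\epsilon+\sqrt\rho)\sqrt{vL}$. Lemma 5 then transfers them to $\Delta$, because $vL\le C\sqrt\delta\sqrt{vL}$, and $\epsilon,\rho,\delta$ can be decreased. By (17), it is enough here to treat grid gains.

Let $u$ range over a fixed finite set of unit vectors with $|z|\le(1+\epsilon)\max_uu^Tz$ for all $z$. Divide the pairs $(\theta,k)$ into $O(L^4)$ classes, in each of which $\mu$, $\gamma$, $\nu$, and $1+k/n$ vary by at most a factor of two. Within a class, $v$, $Q$, and $M=Q(1+k/\tau)$ are constant up to bounded factors, and $\log M\le CL$.

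Put $x=n^{-\rho}$. We claim that the weights (15) of a class have an $\ell^2$-net of radius $Cx\sqrt v$ with $O(Mx^{-2d-5})$ elements.

First, partition the gains with mesh $x/Q$ in $\log\mu$ and mesh $x$ in $\log\gamma$ and $\log\nu$. This gives $O(Qx^{-3})$ cells. If $Q>1$, then $\gamma\le1/Q$ and $\nu=4-2\gamma-\mu\lambda\ge1$, so $\log\nu$ varies by at most $Cx/Q$ in a cell. By Lemma 1 ii), replacing a gain by a representative of its cell changes the weights by at most $Cx\sqrt v$.

Second, partition the times into $O(M/(Qx^2))$ intervals of $\lceil x^2n\rceil$ integers. If $k$ lies in the interval that starts at $k_0$, deleting the entries with $j\ge k_0$ changes the weights by at most $Chx\sqrt n\le Cx\sqrt v$.

Third, the recursion for $G$ gives, for all $j<k_0$,

$$G_{k-j}u=G_{k_0-j}u_1+G_{k_0-1-j}u_2$$

with vectors $u_1,u_2$ that do not depend on $j$. So the remaining weights lie in a ball of radius $C\sqrt v$ in a space of dimension at most $2d$. This ball has a net of radius $x\sqrt v$ with $O(x^{-2d})$ points. The claim follows. By doubling the radius, we may take the net among the original weights of the class.

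Apply (14) to each net point $w^*$, normalized by $\sqrt v$, with

$$\sigma=\big(\operatorname{Var}S(w^*)/v\big)^{1/2}+\epsilon,\qquad t^2=2\log(Mx^{-2d-6}).$$

The total failure probability over all classes is $O(L^4n^{-\rho})$, which is summable over powers of two.

For every other weight $w$, apply (14) to $(w-w^*)/\sqrt v$, where $w^*$ is the nearest net point, with $\sigma=\epsilon$ and $t=C\sqrt L$. Outside a negligible event, $|S(w-w^*)|\le C\epsilon\sqrt{vL}$. Together with Lemma 3 i) and (16), these bounds give

$$|Y_k|\le(s+C\sqrt v\,e^{-ck/\tau})\sqrt{2\log M}+C(\epsilon+\sqrt\rho)\sqrt{vL}.$$

This proves a). ∎

### E. Proof of Theorem 1 b) and c)

**Lemma 6:** Let $\theta\in\Theta_n$ have $Q\ge n^{3\rho}$. For integers $0\le l\le Qn^{-2\rho}$, put $\mu_l=\mu(1-ln^\rho/Q)$ and $\theta_l=(\mu_l,\alpha)$. For large $n$, $\theta_l\in\Theta_n$, and uniformly in $\theta$ and $l$,

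$$V(\theta_l)=v\sum_{\lambda'}\frac{\Pi_{\lambda'}R_L\Pi_{\lambda'}}{\lambda'}+o(v).\tag{21}$$

Here $\Pi_{\lambda'}$ is the projection onto the eigenspace of $R$ with eigenvalue $\lambda'$. For $l\ne l'$, the cross-covariance of $\sum_jG_j(\theta_l)Z_{-j}$ and $\sum_jG_j(\theta_{l'})Z_{-j}$ is $O(vn^{-\rho/4})$.

*Proof:* All the $\theta_l$ have $\tau=1/\gamma$ and $(1-o(1))v\le v(\theta_l)\le v$, so they lie in $\Theta_n$.

Define $\omega_{il}\in(0,\pi/2)$ by $(1+\alpha)(1-\cos\omega_{il})=\mu_l\lambda_i$. Then $\omega_{il}\asymp\sqrt\mu$. By (11), for $|\omega|\le\pi$,

$$|\mathcal D(\omega)|\ge(1+\alpha)|\cos\omega-\cos\omega_{il}|\ge c\sqrt\mu\,\big||\omega|-\omega_{il}\big| .$$

So the transfer function $\mu_l/\mathcal D$ has energy at most $Cvn^{-\rho/2}$ outside the band $\big||\omega|-\omega_{il}\big|\le\gamma n^{\rho/2}$.

Unless $l=l'$ and $\lambda_i=\lambda_{i'}$, the centers $\omega_{il}$ and $\omega_{i'l'}$ differ by at least $c\sqrt\mu\,n^\rho/Q=c\gamma n^\rho$. The two bands are then disjoint. The spectrum of $Z$ is bounded, so the Cauchy–Schwarz inequality bounds the corresponding covariance by $Cvn^{-\rho/4}$.

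For the remaining entries, the bands shrink to frequency zero, where the spectrum is continuous and equals $R_L$. By (10), the energy is $(1+o(1))v/\lambda_i$. This gives (21). ∎

Fix a grid gain and an integer $N$ with $c\delta^{-1}\tau L\le N\le n^{p+1}$. Put $M^*=N/\tau$ for b), and $M^*=QN/\tau$ for c). We may assume $s\ge\epsilon\sqrt v$ and $M^*\ge n^{5\rho}$, since otherwise the required bound is trivial. For c) with $Q\ge n^{3\rho}$, use all the gains $\theta_l$ of Lemma 6. In the other cases, use only $\theta_0=\theta$.

Let $u_l$ be a leading unit eigenvector of $V(\theta_l)$. Put $n_0=\lceil\tau L\rceil$. For the times $k_i=2in_0\le N$, $i\ge1$, define

$$S_{il}=\sum_{k_i-n_0\le j<k_i}u_l^TG_{k_i-j}(\theta_l)\tilde Z_j .$$

The weights of $u_l^TY_{k_i}(\theta_l)-S_{il}$ have $\ell^2$ norm at most $C\sqrt v\,n^{-c}$. By (14), this difference is at most $C\epsilon\sqrt{vL}$ in modulus outside a negligible event.

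The families $(S_{il})_l$ are independent for different $i$, because $n_0\ge m$. By Lemmas 1, 3 i), and 6, each $S_{il}$ has standard deviation $(1+o(1))s$, and any two distinct ones have correlation $O(n^{-\kappa})$.

Divide the times $k_i$ into $K$ groups of equal size, discarding fewer than $K$ of them. The constant $K$ is chosen below, and $\delta$ is then taken so small that the groups are nonempty. For large $n$, each group contains $M$ of the variables $S_{il}$, where

$$n^\rho\le n^{-4\rho}M^*\le M\le n^{p+3}.$$

Normalize the variables of one group to unit variance and call them $\Phi_1,\ldots,\Phi_M$. Put

$$t=(1-\epsilon)\sqrt{2\log M},\qquad I_j=e^{t\Phi_j-t^2/2}\,1\{|\Phi_j-t|\le\epsilon t\}.$$

We have $1\{|\Phi_j-t|>\epsilon t\}\le\sum_\pm e^{\pm\epsilon t(\Phi_j-t)-\epsilon^2t^2}$. So (13) gives

$$EI_j=1+O(n^{-\kappa})+O(e^{-\epsilon^2t^2/2})=1+O(n^{-\kappa}).$$

For $j\ne j'$, applying (13) to $\Phi_j+\Phi_{j'}$ gives $E[I_jI_{j'}]\le1+O(n^{-\kappa})$. Finally, since $\epsilon\le1/2$,

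$$EI_j^2\le e^{(1+2\epsilon)t^2/2}EI_j\le2M^{1-2\epsilon^2}.$$

By Chebyshev's inequality, $\Pr(\sum_jI_j=0)=O(n^{-\kappa})$, with $\kappa$ independent of $K$. The groups are independent, so for $K$ large it is negligible that the sum vanishes in all of them. Outside this event, some $\Phi_j$ is at least $(1-\epsilon)t$. Therefore

$$\max_{i,l}|Y_{k_i}(\theta_l)|\ge s\sqrt{2\log M^*}-C(\epsilon+\sqrt\rho)\sqrt{vL}.$$

For an arbitrary gain in $\Theta_n$, take a nearby grid gain and multiply both step sizes by the factors $1-ln^\rho/Q\in[1/2,1]$ of the grid gain. The resulting gains stay in $\Theta_n$ and within $n^{-p-8}$ of each other, and $h$ and $v$ do not increase. Thus (17) and Lemma 5 apply to them, which proves b) and c). ∎

### F. Proofs of the Corollaries

*Corollary 1 a):* Since $s\le C\sqrt v$, the bound in Theorem 1 a) is at most $C\sqrt{v\log(1/\mu)}+\epsilon T^{1/p}$ for $\epsilon\le1$. Let $\mu\to0$, and then let $\epsilon\to0$ along a sequence. Under (5), for small $\mu$, every $|\alpha|\le\alpha^*$ has $\nu\ge1+\alpha$, so $v\le\mu/(1-\alpha^*)$.

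*Corollary 1 b):* Since (5) fails, there are $\mu_i\to0$ such that, for every sufficiently small $\delta_1>0$ and all large $i$,

$$\alpha_i=1-\mu_i\log(1/\mu_i)/\delta_1\in[0,\alpha^*(\mu_i)].$$

At the gains $(\mu_i,\alpha_i)$, with $N=\lfloor T/\mu_i\rfloor$,

$$v\log(1/\mu_i)\to\frac{\delta_1}2,\qquad\frac N{\tau\log(1/\mu_i)}\to\frac T{\delta_1},\qquad Q=\mu_i^{-1/2+o(1)},\qquad hN^{1/p}\to0 .$$

The matrix $R_L$ is positive semidefinite and nonzero. Hence (21), with $\rho=1/8$, gives $s\ge c_1\sqrt v$ for a constant $c_1>0$ that does not depend on $\delta_1$. Apply Theorem 1 c) with $\epsilon=c_1/2$ and $\delta_1<\delta\min(1,T)$. W.p. 1,

$$\liminf_{i\to\infty}\ \sup_{\mu_i/2\le\mu'\le\mu_i}\ \max_{k\le N}|\Delta_k^{\mu',\alpha_i}|\ge\frac{c_1}2\sqrt{\frac{\delta_1}2}>0 .$$

This proves b), because $\alpha_i\le\alpha^*(\mu')$ and $N\le T/\mu'$ whenever $\mu'\le\mu_i$. ∎

*Corollary 2:* All estimates here are uniform in $|\alpha|\le\alpha^*$. For small $\mu$, we have $Q=1$, $h=1/\tau=\beta\mu$, and $v=O(\mu)$. The roots in Lemma 1 are $z_1=1-\beta\mu\lambda_i+O(\mu^2)$ and $z_2=\alpha+O(\mu)$. By (9),

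$$\sup_k|\overline W_k-\mathcal W_\alpha(k\mu)|=O(\mu),\qquad\sum_{j\ge1}\|G_j-\beta\mu e^{-\beta\mu Rj}\|^2=O(\mu^2).$$

The first estimate and (4) extend (2) to $T\mu^{-p}$ iterations.

By the second estimate and Lemma 3 i), replacing $G_j$ by $\beta\mu e^{-\beta\mu Rj}$ changes $V$ by $o(\mu)$. Expand the resulting covariance by lags. Each lag contributes a Riemann sum, and the autocovariances of $Z$ are summable. Dominated convergence gives $V=\beta\mu\Sigma+o(\mu)$.

Now take $N=\lfloor\mu^{-b}\rfloor$. Then $hN^{1/p}=O(\sqrt\mu)$ because $b\le p/2$, and

$$\log(1+N/\tau)=(b-1)\log(1/\mu)+O(1).$$

The function $e^{-cx}\sqrt{\log(1+x)}$ is bounded for $x\ge0$, so the transient term in Theorem 1 a) is $O(\sqrt\mu)$. Applying a) at all times up to $N$ gives the upper bound in (6). For $b>1$, Theorem 1 b) gives the lower bound, and for $b=1$ none is needed. ∎
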